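# An ergodic theorem and a Vapnik–Chervonenkis criterion for the empirical spectral distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a stationary ergodic process with finite variance and spectral density $\varphi$, and let $J_{n,X}(f)$ be its periodogram integrated against $f$. Suppose that $X$ is regular and the underlying shift is weakly mixing, as holds for every centred square-integrable function of an iid sequence. Let $\mathscr F$ be a class of even functions with a bounded, or suitably integrable, envelope. We prove that $J_{n,X}$ obeys the strong law uniformly over $\mathscr F$ if and only if the $n$th Fejér means of the functions $f\varphi$ have $L^1$-entropy $o(n)$. For a single function we need neither regularity nor mixing: the strong law holds if $\varphi\in L^p$, $1\le p<\infty$, and $f$ lies in the dual space. An even integrable $f\ge0$ obeys it for all ergodic processes with bounded spectral density exactly when $f\in L\log^2L$. We also confirm the conjecture of Mikosch and Norvaiša that their uniform strong law for linear processes needs only two moments.

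*Keywords:* Periodogram; Pointwise ergodic theorem; Glivenko–Cantelli class; Metric entropy; Toeplitz quadratic form

*AMS classifications:* Primary: 60F15, 62M15; secondary: 60G10, 37A30, 42B25

## 1. Introduction

Let $X=(X_t)_{t\in\mathbb Z}$ be a real, strictly stationary, ergodic process with $0<EX_0^2<\infty$. Its spectral measure $\mu$ on $\Pi=[-\pi,\pi]$ is given by $EX_0X_h=\int e^{ih\lambda}\,d\mu(\lambda)$, and its periodogram by
$$I_{n,X}=|d_{n,X}|^2,\qquad d_{n,X}(\lambda)=n^{-1/2}\sum_{t=1}^nX_te^{-it\lambda}.$$
With $dm=d\lambda/2\pi$, put
$$J_{n,X}(f)=\int_\Pi fI_{n,X}\,dm,\qquad J(f)=\int_\Pi f\,d\mu .$$
We ask for which classes of functions $\mathscr F$
$$\|J_{n,X}-J\|_{\mathscr F}=\sup_{f\in\mathscr F}|J_{n,X}(f)-J(f)|\to0\quad\text{a.s.}\tag{1.1}$$

For ordinary sample means, two theorems answer the corresponding question. Birkhoff's theorem deals with one function and any ergodic sequence. The theorem of Vapnik and Chervonenkis (1981), see also Giné and Zinn (1984), deals with a class of functions and an iid sequence: uniform convergence is equivalent to a random entropy being $o(n)$. We prove counterparts of both for the periodogram.

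For continuous $f$, the convergence of $J_{n,X}(f)$ follows from that of each sample covariance; this is the argument behind the consistency theorem of Hannan (1973). For a general Borel function all $n$ sample covariances have to be controlled at once. The function-indexed theory was started by Dahlhaus (1988). Dahlhaus and Polonik (2009) obtained a uniform weak law for locally stationary linear processes, assuming an entropy integral and bounds on all moments. Bardet et al. (2008) treated Sobolev balls for weakly dependent processes with at least four moments.

The result closest to ours is Theorem 3.4 of Mikosch and Norvaiša (1997). It gives (1.1) for short-memory linear processes with iid innovations and four moments, and for classes that are bounded in $L^2$ and totally bounded in a weighted $L^2$ space. In their Remark 8 they conjecture that two moments suffice. All these results give sufficient conditions only.

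Our main result, Theorem 3.3, is a necessary and sufficient condition. It concerns regular, weakly mixing processes with finite variance, and classes of even functions whose envelope satisfies an integrability condition (see Section 2). If the spectral density is positive almost everywhere, the condition reads
$$n^{-1}\ln N\bigl(\varepsilon,\{K_n*f:f\in\mathscr F\},\|\cdot\|_1\bigr)\to0\quad\text{for every }\varepsilon>0,\tag{1.2}$$
where $K_n$ is the Fejér kernel. The process does not appear in (1.2). Thus Gaussian white noise, long-memory causal linear processes and finite variance GARCH processes satisfy (1.1) for exactly the same uniformly bounded classes. No linearity, mixing rate or moment beyond the second is required.

The proof uses a pointwise ergodic theorem for $J_{n,X}(f)$, Theorem 3.1, in which ergodicity is the only assumption on the dependence. Theorem 3.2 shows that its integrability condition is exact for bounded spectral densities and nonnegative even functions. Theorem 3.4 proves the conjecture of Mikosch and Norvaiša.

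For the ergodic theorem we split $X$ spectrally along the level sets of a maximal function of $f$. This dominates the quadratic form $J_{n,X}(|f|)$, for all $n$, by averages of one integrable stationary sequence. For the necessity of (1.2) we couple the sample covariances of a martingale component of $X$ with a Gaussian vector. We then extract the part of the periodogram that is linear in this vector and apply Sudakov's inequality. The coupling rests on the transportation inequality of Talagrand (1996). Extracting a linear part by a semigroup is an idea from the theory of $K$-convexity (Pisier, 1982). Martingale approximation of Fourier transforms under regularity alone was developed by Peligrad and Wu (2010) and Cuny et al. (2013).

Section 2 fixes the notation, Section 3 states the results, and Section 4 contains auxiliary facts. The proofs occupy Sections 5–7.

## 2. Notation and assumptions

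We regard $\Pi$ as a circle and extend functions on it periodically. All functions are Borel, and index functions are real. Convolutions and the norms $\|\cdot\|_p$ refer to $m$. Put $a_t(f)=\int f(\lambda)\cos(t\lambda)\,dm(\lambda)$, and $\hat x(\lambda)=\sum_tx_te^{-it\lambda}$ for a finite sequence $x$. The Euclidean norm is $|\cdot|$ and the Hilbert–Schmidt norm is $\|\cdot\|_{HS}$. A *contraction* is a matrix of operator norm at most 1. The letter $c$ stands for positive constants that do not depend on $n$.

Let
$$K_n(\lambda)=\sum_{|h|<n}(1-|h|/n)e^{ih\lambda},\qquad V_n=2K_{2n}-K_n.$$
Then $\|V_n\|_1\le3$, and $V_n*g=g$ for trigonometric polynomials $g$ of degree at most $n$. Let $N(\varepsilon,\mathscr H,d)$ be the least number of $d$-balls of radius $\varepsilon$ covering $\mathscr H$. A class $\mathscr F\subset L^1$ has *zero entropy rate* if it satisfies (1.2).

Let $Mf(\lambda)$ be the supremum of the averages of $|f|$ over intervals containing $\lambda$, and let $M_rf=(M|f|^r)^{1/r}$. A point $\lambda$ is a *Lebesgue point* of $f$ if the average of $|f-f(\lambda)|$ over $[\lambda-a,\lambda+a]$ tends to 0 with $a$. If $\mu\ll m$, we write $\varphi=d\mu/dm$. We call $f$ *admissible* if one of the following holds:

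**(A1)** $\int M_rf\,d\mu<\infty$ for some $r>1$.

**(A2)** $\varphi$ exists and is bounded, and $\int|f|\ln^2(2+|f|)\,dm<\infty$.

Bounded functions are always admissible. By Hölder's inequality and the Hardy–Littlewood theorem, (A1) holds if $\varphi\in L^p$ and $f\in L^q$ with $1\le p<\infty$ and $1/p+1/q=1$. If $f$ is admissible and $\varphi$ exists, then $f$ and $f\varphi$ are integrable.

Throughout, $X_t=X_0\circ T^t$, where $T$ is an invertible, measure preserving, ergodic transformation. Recall that $T$ is *weakly mixing* if
$$\sum_{h=1}^n\operatorname{cov}(W,W'\circ T^{-h})^2=o(n)\quad\text{for all }W,W'\in L^2(P).$$
We call $X$ *regular* if there are increasing $\sigma$-fields $\mathscr G_t=T^{-t}\mathscr G_0$ such that $X_0$ is $\mathscr G_\infty$-measurable and $E(X_0\mid\mathscr G_{-\infty})=0$. A regular process has a spectral density, see (6.1). Centred square-integrable functions of an iid sequence, one-sided or two-sided, are regular, and so are centred strongly mixing sequences with finite variance. In both cases the shift is weakly mixing.

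## 3. Main results

We begin with a single function.

**Theorem 3.1** (Ergodic theorem). *Let $X$ be stationary and ergodic with $EX_0^2<\infty$. Let $f$ be admissible, and assume that $\mu$-almost every point is a Lebesgue point of $f$, which is automatic if $\mu\ll m$. Then*
$$J_{n,X}(f)\to J(f)\quad\text{a.s. and in }L^1(P).$$
*Moreover, there is an absolute constant $c$ such that, for every Borel function $f$,*
$$P\Bigl(\sup_nJ_{n,X}(|f|)>x\Bigr)\le\frac{c}{(r-1)x}\int M_rf\,d\mu,\qquad x>0,\ 1<r\le2.\tag{3.1}$$

**Theorem 3.2** (Necessity of $L\log^2L$). *Let $f\ge0$ be even and integrable, with $\int f\ln^2(2+f)\,dm=\infty$. Then there is a centred stationary process $X$, which is a function of an iid sequence and has $\varphi\equiv1$, such that $\limsup_nJ_{n,X}(f)=\infty$ a.s.*

**Remarks.** (1) For every ergodic process with a spectral density, Theorem 3.1 gives $\int_BI_{n,X}\,dm\to\mu(B)$ a.s. for each Borel set $B$. It also covers $\varphi(\lambda)\le c|\lambda|^{-\alpha}$ and $|f(\lambda)|\le c|\lambda|^{-\beta}$ whenever $\alpha,\beta\ge0$ and $\alpha+\beta<1$.

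(2) Since $J_{n,X}$ is a positive functional, the usual bracketing argument applies. If $\mu\ll m$, then (1.1) holds for every class with an admissible envelope and finite $L^1(\mu)$ bracketing numbers.

(3) A covering argument would reduce an inequality of type (3.1) to the weighted $L^2$ estimate for arbitrary intervals conjectured by Rubio de Francia (1985). That estimate is false (Shakhmurov and Shahmurov, 2026; Król, 2026), so a different argument is needed.

Our main result is the following.

**Theorem 3.3** (Uniform strong law). *Let $X$ be regular with $EX_0^2<\infty$, and let $T$ be weakly mixing. Let $\mathscr F$ be a class of even functions such that $|f|\le F$ for all $f\in\mathscr F$, where $F$ is admissible. Then the following are equivalent.*

(i) $\|J_{n,X}-J\|_{\mathscr F}\to0$ *a.s.*

(ii) $\|J_{n,X}-J\|_{\mathscr F}\to0$ *in probability.*

(iii) *For iid standard normal $G_t$,*
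$$E\sup_{f\in\mathscr F}\Bigl|\sum_{t=1}^{n-1}(1-t/n)\,G_t\,a_t(f\varphi)\Bigr|=o(\sqrt n).$$

(iv) *The class $\{f\varphi:f\in\mathscr F\}$ has zero entropy rate.*

*If $\varphi>0$ a.e., then* (iv) *is equivalent to* (1.2). *The implication* (iv)$\Rightarrow$(i) *remains true if $T$ is only ergodic.*

**Remarks.** (4) Evenness is a normalisation, since $I_{n,X}$ and $\varphi$ are even. If $X_0$ is $\mathscr G_0$-measurable, then $\varphi>0$ a.e., because the functions $\bar p_j$ in (6.1) belong to the Hardy space $H^2$.

(5) Every class that is totally bounded in $L^1(\mu)$ satisfies (iv), but total boundedness is not necessary. For example, take all even $f$ with $|f|\le1$ whose Fourier coefficients vanish outside a fixed set of density zero. Their $n$th Fejér means span a space of dimension $o(n)$, so (1.2) holds.

(6) For a linear process, $\sum_tG_ta_t(f\varphi)$ is, up to a constant, the Gaussian limit in Theorem 3.2 of Mikosch and Norvaiša (1997). Condition (iii) says that the Cesàro means of this series have expected supremum $o(\sqrt n)$.

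(7) Regularity cannot be omitted from (iv)$\Rightarrow$(i). Let $X_t=\sqrt2\cos(\alpha t^2+Ut+U')$, where $U,U'$ are independent and uniform on $\Pi$ and $\alpha/\pi$ is irrational. This process comes from an ergodic skew shift and has $\varphi\equiv1$. Choose $\alpha$ within $q^{-9}$ of $(2\pi/q)\mathbb Z$ for all $q$ in an infinite set $Q$.

For $q\in Q$ and $1\le t\le n=q^4$, the variable $X_t$ is within $O(1/q)$ of a combination of exponentials with frequencies $\pm U+2\pi j/q$, whose coefficients have absolute sum $O(\sqrt q)$. Hence $I_{n,X}$ has mass $O(1/q)$ outside the $q^{-2}$-neighbourhood $B_{q,U}$ of these frequencies, whereas $m(B_{q,U})=O(1/q)$. So (ii) fails for the totally bounded class $\{1_{B_{q,u}}:q\in Q,\ u\in\Pi\}$.

(8) Weak mixing cannot be omitted from (i)$\Rightarrow$(iii). Multiply an iid standard normal sequence by the indicator of the even or of the odd integers, chosen by an independent fair coin. The result is regular and ergodic, and its periodogram has period $\pi$. Thus $J_{n,X}(f)=J(f)=0$ for all even $f$ with $|f|\le1$ and $f(\lambda+\pi)=-f(\lambda)$. This class violates (iii).

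The classes considered by Mikosch and Norvaiša need not have an integrable envelope, so their conjecture requires a separate statement.

**Theorem 3.4** (Linear processes). *Let $X_t=\sum_{j\ge0}c_jZ_{t-j}$, where $\sum|c_j|<\infty$ and the $Z_t$ are iid with mean zero and finite variance. Put $C(\lambda)=\sum c_je^{-ij\lambda}$. If $\mathscr F$ is bounded in $L^2$ and $\{f|C|^2:f\in\mathscr F\}$ is totally bounded in $L^2$, then* (1.1) *holds.*

The assumptions on $\mathscr F$ are theirs, and their condition $\sum c_j^2j^{3/2}<\infty$ implies $\sum|c_j|<\infty$.

## 4. Tools

Let $S$ denote the restriction of a Fourier series to an interval of integers. We use the theorem of M. Riesz in the form $\|Sg\|_4\le c\|g\|_4$, with $c$ independent of the interval. We also need a weighted version.

**Lemma 4.1.** *For $1<r\le2$, every $w\ge0$ and every trigonometric polynomial $g$,*
$$\int|Sg|^2w\,dm\le\frac c{r-1}\int|g|^2M_rw\,dm,$$
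*where $c$ is absolute.*

**Proof.** For the Hilbert transform $H$ on the line, in place of $S$, this inequality is due to Lerner et al. (2009). It is also the case $p=2$, $A(t)=t^{2r}$ of Theorem 1.2 in Hytönen and Pérez (2015).

On $\Pi$, the conjugate function of $g$ differs from $H(g1_{[-2\pi,2\pi]})$ by at most $c\|g\|_1$. Since $M_rw\ge\max(w,\|w\|_1)$ a.e., the inequality holds for the conjugate function and for the Riesz projection. Finally, $S$ is a difference of two modulated Riesz projections. □

**Lemma 4.2.** *Let $G$ be a standard normal vector in $\mathbb R^n$, with law $\gamma$. The constants below are absolute.*

(A) *Suppose $Ee^{\langle u,\xi\rangle}\le e^{|u|^2/2}$ for all $u\in\mathbb R^n$, and let $\|\cdot\|\le b|\cdot|$ be a norm. Then*
$$P\bigl(\|\xi\|>c(E\|G\|+by)\bigr)\le2e^{-y^2},\qquad y>0.$$

(B) *If $\xi$ has density $w$ with respect to $\gamma$, then $\xi$ and $G$ can be coupled so that $E|\xi-G|^2\le2\int w\ln w\,d\gamma$.*

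(C) *A centred Gaussian process $(\Gamma(h))_{h\in\mathscr H}$ with $L^2$-distance $d$ satisfies*
$$\varepsilon\sqrt{\ln N(\varepsilon,\mathscr H,d)}\le cE\sup_h|\Gamma(h)|.$$

Part (A) combines generic chaining with Talagrand's majorizing measure theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Part (B) is from Talagrand (1996). Part (C) is Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18).

**Lemma 4.3.** *Let $\mathscr H$ have zero entropy rate and envelope $H$. If $H$ and $wH$ are integrable, then $\{wh:h\in\mathscr H\}$ has zero entropy rate.*

**Proof.** Choose a continuous $w'$ with $\int H|w-w'|\,dm<\varepsilon$. For $h\in\mathscr H$,
$$\|K_n*(wh)-w'(K_n*h)\|_1\le\varepsilon+\|H\|_1\int K_n(x)\,\|w'(\cdot-x)-w'\|_\infty\,dm(x).$$
The right side is below $2\varepsilon$ for large $n$. Multiplying an $\varepsilon/(1+\|w'\|_\infty)$-net for the functions $K_n*h$ by $w'$ therefore gives a $3\varepsilon$-net for the functions $K_n*(wh)$. □

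For a matrix with singular value decomposition $B=\sum s_iu_iv_i^\top$, put $B^\flat=\sum\min(s_i,1)u_iv_i^\top$. If $B_0$ is a contraction, then
$$\langle B-B^\flat,B_0-B^\flat\rangle_{HS}=\sum(s_i-1)_+(u_i^\top B_0v_i-1)\le0.$$
Consequently
$$\|B-B^\flat\|_{HS}^2+\|B^\flat-B_0\|_{HS}^2\le\|B-B_0\|_{HS}^2.\tag{4.1}$$

**Lemma 4.4.** *Let $\|\cdot\|_*$ be a seminorm on $\mathbb R^N$. Let $b$ be the supremum of $E\|\Theta'\|_*$ over centred vectors $\Theta'$ whose covariance matrix is a contraction, and let $\Theta$ be one such vector. Let $G$ be a standard normal vector on the same probability space, and put $B=E\,\Theta G^\top$. Then, for $\rho,\eta\in(0,1)$,*
$$\eta\,E\|(B/\eta)^\flat G\|_*\le\rho^{-1}E\|\Theta\|_*+\rho b.$$

**Proof.** Expand $E(\Theta\mid G)=\sum_{j\ge1}u_j(G)$ into Hermite components of degree $j$, so that $u_1(G)=BG$. The Ornstein–Uhlenbeck operator with parameter $\rho$ maps this vector to
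$$\rho BG+\rho^2\Theta',\qquad\Theta'=\sum_{j\ge2}\rho^{j-2}u_j(G).$$
By orthogonality, $E\langle x,\Theta'\rangle^2\le E\langle x,\Theta\rangle^2\le|x|^2$ for all $x$. Jensen's inequality thus gives
$$\rho E\|BG\|_*\le E\|\Theta\|_*+\rho^2b.$$

Next, $\eta(B/\eta)^\flat=BA$ for a symmetric contraction $A$. If $G'$ is an independent copy of $G$, then $AG+(\mathrm{Id}-A^2)^{1/2}G'$ is standard normal. Hence $E\|BAG\|_*\le E\|BG\|_*$, again by Jensen's inequality. □

## 5. Proofs of Theorems 3.1 and 3.2

For a sequence $U_t=U_0\circ T^t\ge0$, put
$$\mathcal A_n(U)=\frac1n\sum_{t\in\mathbb Z}\Bigl(1+\frac{|t|}n\Bigr)^{-2}U_t.$$
Splitting the sum into dyadic ranges of $|t|/n$ gives
$$\mathcal A_n(U)\le c\sup_{N\ge n}\frac1{2N+1}\sum_{|t|\le N}U_t.$$
By stationarity and the pointwise and maximal ergodic theorems,
$$E\mathcal A_n(U)\le cEU_0,\qquad\limsup_n\mathcal A_n(U)\le cEU_0\ \text{ a.s.},\qquad P\bigl(\sup_n\mathcal A_n(U)>x\bigr)\le\frac{cEU_0}x.\tag{5.1}$$
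Theorem 3.1 will follow from a pointwise bound by such averages.

**Proposition 5.1.** *Let $f\ge0$, $1<r\le2$ and $\int M_rf\,d\mu<\infty$. There is a sequence $U_t=U_0\circ T^t\ge0$ such that*
$$J_{n,X}(f)\le\mathcal A_n(U)\ \text{ a.s. for all }n,\qquad EU_0\le\frac c{r-1}\int M_rf\,d\mu,$$
*where $c$ is absolute.*

For a Borel set $A\subset\Pi$, let $X_0^A$ be the image of $X_0$ under the corresponding spectral projection of the unitary operator $W\mapsto W\circ T$. The complex sequence $X_t^A=X_0^A\circ T^t$ has spectral measure $1_A\mu$. Fix a smooth, compactly supported function $\psi$ on $\mathbb R$ with $\psi=1$ on $[0,1]$, and put
$$\tilde d_{n,Y}(\lambda)=n^{-1/2}\sum_t\psi(t/n)Y_te^{-it\lambda}.$$

**Lemma 5.2.** *For $Y=X^A$ with $A\ne\emptyset$,*
$$\int\bigl(1+n\operatorname{dist}(\lambda,A)\bigr)^4|\tilde d_{n,Y}(\lambda)|^2\,dm(\lambda)\le c\,\mathcal A_n(|Y|^2)\quad\text{a.s.}$$

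**Proof.** Let $R\ge1$. Cut off the Fourier transform of $\psi$ smoothly between $R/2$ and $R$. This gives Schwartz functions with $\psi=\psi_R+\chi_R$, where the transform of $\psi_R$ is supported in $[-R,R]$. The transform of $\chi_R$ and its derivative have $L^1$-norms $O(R^{-3})$, so
$$|\chi_R(u)|\le cR^{-3}(1+|u|)^{-1}.$$

If $\operatorname{dist}(\lambda,A)>R/n$, Poisson summation shows that
$$E\Bigl|\sum_t\psi_R(t/n)Y_te^{-it\lambda}\Bigr|^2=\int_A\Bigl|\sum_t\psi_R(t/n)e^{it(x-\lambda)}\Bigr|^2d\mu(x)=0.$$
For such $\lambda$ we may replace $\psi$ by $\chi_R$ in $\tilde d_{n,Y}(\lambda)$. Fubini's theorem and Parseval's formula give
$$\int_{\{n\operatorname{dist}(\cdot,A)>R\}}|\tilde d_{n,Y}|^2\,dm\le cR^{-6}\mathcal A_n(|Y|^2)\quad\text{a.s.}$$
Multiply by $(1+2R)^4$ and sum over $R=1,2,4,\dots$. On the remaining set, where $n\operatorname{dist}(\cdot,A)\le1$, use $\|\tilde d_{n,Y}\|_2^2\le c\mathcal A_n(|Y|^2)$. □

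**Proof of Proposition 5.1.** We may assume $\|f\|_1>0$. Let $\Phi_n(x)=n(1+n|x|)^{-2}$, where $|x|$ is the distance to 0 on the circle, and let $w=f*\Phi_n$.

We have $I_{n,X}=V_n*I_{n,X}$ and $|V_n|\le c\Phi_n$. Also, $d_{n,X}$ is a partial Fourier sum of $\tilde d_{n,X}$. Hence, by Lemma 4.1,
$$J_{n,X}(f)\le c\int wI_{n,X}\,dm\le\frac c{r-1}\int|\tilde d_{n,X}|^2M_rw\,dm.\tag{5.2}$$

We claim that
$$M_rw(\lambda)\le c(1+n|\lambda-x|)^2M_rf(x)\quad\text{for all }\lambda,x.\tag{5.3}$$
Since $w(\cdot+y)\le(1+n|y|)^2w$, it suffices to take $\lambda=x$. By Jensen's inequality, $w^r\le cf^r*\Phi_n$. The kernel $\Phi_n$ is a mixture, of bounded total mass, of uniform densities on intervals centred at 0. The convolution of the uniform densities on two intervals is at most twice the uniform density on their sum. Therefore $M(f^r*\Phi_n)\le cM(f^r)$, and (5.3) follows.

Now consider the nonempty sets among
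$$A_j=\{2^j\le M_rf<2^{j+1}\},\qquad j\in\mathbb Z.$$
They do not depend on $n$, and together they carry $\mu$. Their indices are bounded below, because $M_rf\ge\|f\|_1$. Write $X^j=X^{A_j}$ and
$$W_t=\sum_j2^j|X_t^j|^2,\qquad\text{so that}\quad EW_0\le\int M_rf\,d\mu<\infty.$$
In particular, the series $X_t=\sum_jX_t^j$ converges absolutely a.s.

Fix $\lambda$, and put $v=M_rw(\lambda)$ and $\delta_j=1+n\operatorname{dist}(\lambda,A_j)$. Then $\delta_j\ge1$, and (5.3) gives $v\le c2^j\delta_j^2$. Thus
$$\sum_j2^{-j}\delta_j^{-4}\le\sum_j\min(2^{-j},c2^jv^{-2})\le c/v.$$
By the Cauchy–Schwarz inequality,
$$M_rw(\lambda)\,|\tilde d_{n,X}(\lambda)|^2\le c\sum_j2^j\delta_j^4\,|\tilde d_{n,X^j}(\lambda)|^2.$$
Integrate, and apply Lemma 5.2 to each term. With (5.2), this proves the assertion for $U=c(r-1)^{-1}W$. □

**Proof of Theorem 3.1.** Inequality (3.1) follows from Proposition 5.1 and (5.1). We prove convergence in three steps.

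*Continuous $f$.* Birkhoff's theorem gives a.s. convergence for trigonometric polynomials. Since $|J_{n,X}(f)|\le\|f\|_\infty J_{n,X}(1)$, it extends to continuous functions.

*Bounded $f$.* Let $|f|\le1$ and let $\varepsilon>0$ be small. By the theorems of Lusin and Egorov, there is a compact set $B$ with $\mu(B^c)<\varepsilon$ such that $f|_B$ is continuous and the limit defining a Lebesgue point is uniform on $B$. Extend $f|_B$ to a continuous function $g$ with $|g|\le1$, and put $h=|f-g|$. Then $h$ vanishes on $B$, and its average over every sufficiently short interval meeting $B$ is at most $\varepsilon^2$.

Let $u_a=\min(1,\operatorname{dist}(\cdot,B)/a)$ and $h_a=h(1-u_a)$. As $a\downarrow0$ we have $\|h_a\|_1\to0$, which controls the averages of $h_a$ over all longer intervals. So, for small $a$, we have $Mh_a\le\varepsilon^2$ on $B$. Hence $M_2h_a\le2\varepsilon$ on $B$, while $M_2h_a\le2$ everywhere.

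Now $h\le h_a+2u_a$, and $u_a$ is continuous and vanishes on $B$. Proposition 5.1, (5.1) and the first step give
$$\limsup_nJ_{n,X}(h)\le c\varepsilon(\mu(\Pi)+1)\quad\text{a.s.}$$
Also $J(h)\le2\varepsilon$ and $J_{n,X}(g)\to J(g)$ a.s. Letting $\varepsilon\to0$ yields a.s. convergence for $f$. Convergence in $L^1(P)$ follows because the averages $J_{n,X}(1)=n^{-1}\sum_{t=1}^nX_t^2$ are uniformly integrable.

*Admissible $f$.* We have $f\in L^1(\mu)$; under (A1) this is because $|f|\le M_rf$ at Lebesgue points. Clipping $f$ at $\pm L$ preserves its Lebesgue points and changes it by at most $f_L=|f|1_{\{|f|>L\}}$. By (5.1), it suffices to find sequences $U^L$ with
$$J_{n,X}(f_L)\le\mathcal A_n(U^L),\qquad EU_0^L\to0\ \text{ as }L=2^l\to\infty.$$

Under (A1), take $1<s<\min(r,2)$. Then
$$M_sf_L\le\min\bigl(M_rf,\ L^{1-r/s}(M_rf)^{r/s}\bigr).$$
So $\int M_sf_L\,d\mu\to0$ by dominated convergence, and Proposition 5.1 applies.

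Under (A2), let $E_k=\{2^k<|f|\le2^{k+1}\}$ and $r_k=1+1/k$, $k\ge1$. The weak type $(1,1)$ inequality for $M$ gives
$$\int M_{r_k}1_{E_k}\,dm\le ck\,m(E_k)^{k/(k+1)}\le ck\bigl(4m(E_k)+4^{-k}\bigr).$$
The last step follows by comparing $m(E_k)$ with $4^{-k-1}$. Apply Proposition 5.1 to each function $2^{k+1}1_{E_k}$, $k\ge l$, with exponent $r_k$, and add the resulting sequences. We obtain
$$EU_0^L\le c\|\varphi\|_\infty\sum_{k\ge l}2^kk^2\bigl(m(E_k)+4^{-k}\bigr)\to0.\qquad\square$$

For Theorem 3.2 we need filters with a bounded transfer function whose first half is large in $L^2(f\,dm)$. We obtain them by the classical device of taking the logarithm of a function with positive real part.

**Lemma 5.3.** *Let $f$ be as in Theorem 3.2. For every $a>0$ there is a finite real sequence $b=(b_s)$ such that*
$$\|\hat b\|_\infty\le1,\qquad\int f(\lambda)\Bigl|\sum_{s\le0}b_se^{-is\lambda}\Bigr|^2dm(\lambda)\ge a.$$

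**Proof.** In the unit disc, let
$$H(z)=\int\frac{e^{ix}+z}{e^{ix}-z}\,(2+f(x))\,dm(x).$$
Its real part is at least 2 and has radial limits $2+f$ a.e. Since $f$ is even, $\ln H$ has real Taylor coefficients. Moreover, $|\operatorname{Im}\ln H|\le\pi/2$ and $|\ln H|\ge\ln\operatorname{Re}H$. By Fatou's lemma and the integrability of $f$,
$$\int f(\lambda)\,|\ln H(\rho e^{i\lambda})-\ln H(0)|^2\,dm(\lambda)\to\infty\quad\text{as }\rho\uparrow1.$$
Fix $\rho$ close to 1 and truncate the Taylor series. This gives $h(\lambda)=\sum_{s=1}^N\beta_se^{is\lambda}$ with real $\beta_s$, $|\operatorname{Im}h|\le2$ and $\int f|h|^2\,dm\ge16a$. Define $b$ by $\hat b=(h-\bar h)/4$. □

**Proof of Theorem 3.2.** For $k\ge1$, let $b^k$ be given by Lemma 5.3 with $a=2k4^k$. Choose an integer $\ell_k\ge2$ such that $b^k$ is supported in $[-\ell_k,\ell_k]$. Let the variables $Z_t^k$ be independent, equal to $\pm\sqrt{\ell_k}$ with probability $1/(2\ell_k)$ each, and equal to 0 otherwise. Put
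$$X_t^k=\sum_sb_s^kZ_{t-s}^k,\qquad X=X^0+\sum_{k\ge1}2^{-k}X^k.$$
Here $X^0$ is an independent Gaussian moving average with spectral density $1-\sum_k4^{-k}|\hat b^k|^2$. Then $X$ is a centred function of an iid sequence, and $\varphi\equiv1$.

Let $E_k$ be the event that exactly one of the variables $Z_t^k$, $-\ell_k\le t\le3\ell_k$, is nonzero, and that its index $\tau$ lies in $(\ell_k,2\ell_k]$. Then
$$P(E_k)=(1-1/\ell_k)^{4\ell_k}\ge2^{-8}.$$
On $E_k$ we have $X_t^k=Z_\tau^kb^k_{t-\tau}$ for $1\le t\le\tau$. Hence
$$J_{\tau,X^k}(f)\ge(\ell_k/\tau)\,2k4^k\ge k4^k.$$

Reversing the sign of $Z^k$ preserves $P$, $E_k$ and $\tau$, and turns $X$ into $X'=X-2^{1-k}X^k$. By the triangle inequality in $L^2(f\,dm)$, at least one of $J_{\tau,X}(f)$ and $J_{\tau,X'}(f)$ is at least $k$ on $E_k$. Thus $P(\sup_nJ_{n,X}(f)\ge k)\ge2^{-9}$ for every $k$, and the supremum is infinite with positive probability.

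The event that it is infinite is shift invariant, since
$$\Bigl|\sqrt{(n+1)J_{n+1,X}(f)}-\sqrt{nJ_{n,X}(f)\circ T}\Bigr|\le|X_1|\,\|f\|_1^{1/2}.$$
By ergodicity it has probability 1. □

## 6. Proof of Theorem 3.3

The statement about (1.2) follows from Lemma 4.3 with $w=\varphi$ and $w=1/\varphi$. The implication (i)$\Rightarrow$(ii) is trivial. We first reduce the problem to bounded martingale differences, and then prove (iv)$\Rightarrow$(i), (ii)$\Rightarrow$(iii) and (iii)$\Rightarrow$(iv). Weak mixing enters only through Lemma 6.3.

Let $\mathcal P_tW=E(W\mid\mathscr G_t)-E(W\mid\mathscr G_{t-1})$. Bounded variables are dense in the range of $\mathcal P_0$ in $L^2(P)$. By the Gram–Schmidt procedure, this range contains a finite or infinite orthonormal sequence of bounded variables $D_0^1,D_0^2,\dots$ whose closed span contains every $\mathcal P_0X_s$.

The variables $D_t^j=D_0^j\circ T^t$ are orthonormal, and each $D^j$ is a martingale difference sequence. Regularity means that $X_0=\sum_s\mathcal P_sX_0$. Therefore, with real square-summable coefficients $p_{js}$,
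$$X_t=\sum_j\sum_{s\in\mathbb Z}p_{js}D_{t-s}^j,\qquad\varphi=\sum_j|p_j|^2,\qquad p_j(\lambda)=\sum_sp_{js}e^{-is\lambda}.\tag{6.1}$$

Fix integers $k,L\ge1$. Let $Y$ be obtained from (6.1) by keeping the terms with $j\le k$ and $|s|\le k$. Let $q_j$ be the corresponding truncation of $p_j$, with $q_j=0$ for $j>k$. Put
$$\varphi_k=\sum_j|q_j|^2,\qquad\varepsilon_k=\bigl(E(X_0-Y_0)^2\,E(X_0+Y_0)^2\bigr)^{1/2}.$$
Then $\varepsilon_k\to0$, and the Cauchy–Schwarz inequality gives
$$\|\varphi-\varphi_k\|_1\le\sum_j\bigl\||p_j|^2-|q_j|^2\bigr\|_1\le\varepsilon_k.\tag{6.2}$$
Put also
$$A=\{F\le L,\ \varphi\ge1/L\},\qquad\tau_L=\int_{A^c}F\varphi\,dm,$$
so that $\tau_L\to0$ as $L\to\infty$.

For $j,l\le k$ and $1\le h<n$, define
$$\xi_h^{jl}=n^{-1/2}\sum_{t=h+1}^nD_t^jD_{t-h}^l,\qquad v_h^{jl}(\lambda)=2n^{-1/2}\operatorname{Re}\bigl(q_j(\lambda)\overline{q_l(\lambda)}e^{-ih\lambda}\bigr).$$
Let $\Xi$ and $v(\lambda)$ be the vectors with these coordinates, and let $\xi^{jl}=(\xi_h^{jl})_{h<n}$. The dependence on $n$ is suppressed. The Cauchy–Schwarz inequality in $(j,l)$ and Parseval's formula give
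$$|v(\lambda)|\le2\varphi_k(\lambda),\qquad\int\langle v,x\rangle^2\varphi_k^{-2}\,dm\le\frac4n|x|^2,\tag{6.3}$$
where $0/0=0$. Finally, introduce the seminorm
$$\|x\|_*=\sup_{f\in\mathscr F}\Bigl|\int_Af\,\langle v,x\rangle\,dm\Bigr|.$$

**Lemma 6.1.** *Let $R_n=\bigl|\,\|J_{n,X}-J\|_{\mathscr F}-\|\Xi\|_*\bigr|$. Then*
$$\limsup_nR_n\le2\tau_L+2L\varepsilon_k\ \text{ a.s.},\qquad\limsup_nER_n\le2\tau_L+2L\varepsilon_k.$$

**Proof.** Write $d_j=d_{n,D^j}$. Since the $D^j$ are bounded, $d_{n,Y}=\sum_jq_jd_j+O(n^{-1/2})$ uniformly, and $\|d_j\|_2\le c$. Moreover,
$$d_j\overline{d_l}=\frac1n\sum_{t=1}^nD_t^jD_t^l+n^{-1/2}\Bigl(\hat\xi^{jl}+\overline{\hat\xi^{lj}}\Bigr).\tag{6.4}$$
By the ergodic theorem, it follows that $\|I_{n,Y}-\varphi_k-\langle v,\Xi\rangle\|_1\to0$ a.s. and in mean.

Next,
$$\|I_{n,X}-I_{n,Y}\|_1\le\|d_{n,X-Y}\|_2\,\|d_{n,X+Y}\|_2.$$
The right side has mean at most $\varepsilon_k$ and converges a.s. to $\varepsilon_k$. Now
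$$R_n\le J_{n,X}(F1_{A^c})+\tau_L+L\,\|I_{n,X}-\varphi-\langle v,\Xi\rangle\|_1.$$
By Theorem 3.1, the first term tends to $\tau_L$ a.s. and in mean. The preceding estimates and (6.2) bound the last term. □

**Lemma 6.2.** *There are constants $\kappa_l$ and $\kappa_{jl}$, depending only on the bounds for $D^l$ and $D^j$, such that the events $\Omega_n^l=\{\|I_{n,D^l}\|_4\le\kappa_l\}$ satisfy*
$$P(\Omega_n^l)\ge1-2e^{-n^{1/4}},\qquad E\bigl[e^{\langle u,\xi^{jl}\rangle}1_{\Omega_n^l}\bigr]\le\exp\bigl(\kappa_{jl}\|\hat u\|_4^2\bigr)\quad\text{for }u\in\mathbb R^{n-1}.$$

**Proof.** By Hoeffding's lemma, a fixed multiple of $(D_1^l,\dots,D_n^l)$ satisfies the hypothesis of Lemma 4.2(A). Use the norm $\|x\|=n^{-1/2}\|\hat x\|_8$. We have $E\|G\|\le c$ and
$$\|x\|\le n^{-1/2}\|\hat x\|_\infty^{3/4}\|\hat x\|_2^{1/4}\le n^{-1/8}|x|.$$
The choice $y=n^{1/8}$ gives the first assertion.

For the second, write $\langle u,\xi^{jl}\rangle=\sum_{t=1}^nD_t^jH_t$, where $H_t=n^{-1/2}\sum_{h=1}^{t-1}u_hD_{t-h}^l$ is predictable. If $|D_t^j|\le b$, Hoeffding's lemma gives
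$$E\exp\Bigl(\sum_tD_t^jH_t-\frac{b^2}2\sum_tH_t^2\Bigr)\le1.$$
On $\Omega_n^l$, Parseval's formula yields
$$\sum_{t=1}^nH_t^2\le\int|\hat u|^2I_{n,D^l}\,dm\le\kappa_l\|\hat u\|_4^2.$$
So we may take $\kappa_{jl}=b^2\kappa_l/2$. □

**Proof of (iv)$\Rightarrow$(i).** It suffices to show that $\|\Xi\|_*\to0$ a.s. for fixed $k$ and $L$. We can then let $k\to\infty$ and $L\to\infty$ in Lemma 6.1. Constants in this proof may depend on $k$ and $L$.

The class $\mathscr H=\{f1_A:f\in\mathscr F\}$ is bounded by $L$. It has zero entropy rate, by Lemma 4.3 with $w=1_A/\varphi$. Put $\zeta=\langle v,\Xi\rangle$ and $\Omega_n=\bigcap_{l\le k}\Omega_n^l$. For $g\in\mathscr H$,
$$\int g\zeta\,dm=n^{-1/2}\sum_{j,l\le k}\langle u^{jl},\xi^{jl}\rangle,\qquad u_h^{jl}=2\operatorname{Re}\int gq_j\overline{q_l}\,e^{-ih\lambda}\,dm.$$
By the theorem of M. Riesz, $\|\hat u^{jl}\|_4\le c$. Lemma 6.2 and the exponential Chebyshev inequality give
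$$P\Bigl(\Bigl|\int g\zeta\,dm\Bigr|>\varepsilon,\ \Omega_n\Bigr)\le ce^{-\varepsilon^2n/c}.\tag{6.5}$$

For large $n$, the polynomial $\zeta$ has degree at most $2n$, so $\int g\zeta\,dm=\int(V_{2n}*g)\zeta\,dm$. By (6.4), $\|\zeta\|_2\le c$ on $\Omega_n$.

Using coverings for $K_{2n}$ and $K_{4n}$, partition $\mathscr H$ into $e^{o(n)}$ cells such that $\|V_{2n}*(g-g')\|_1\le\varepsilon^2$ whenever $g,g'$ lie in one cell. Since $\|V_{2n}*(g-g')\|_\infty\le6L$, the $L^2$-norm of this function is at most $c\varepsilon$. So, on $\Omega_n$, the integral $\int g\zeta\,dm$ varies by at most $c\varepsilon$ within a cell. Applying (6.5) to one function from each cell, we get
$$P\bigl(\|\Xi\|_*>(1+c)\varepsilon\bigr)\le ce^{o(n)-\varepsilon^2n/c}+2ke^{-n^{1/4}}.$$
The Borel–Cantelli lemma completes the argument. □

For the converse we need the covariance matrix $\Sigma$ of the centred vector $\Xi$. Let $\Lambda$ be the diagonal matrix whose entry at $(j,l,h)$ is $1-h/n$.

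**Lemma 6.3.** *If $T$ is weakly mixing, then $\|\Sigma-\Lambda\|_{HS}^2=o(n)$ for fixed $k$.*

**Proof.** Fix $j,l,j',l'$ and put $W=D_0^jD_0^{j'}-ED_0^jD_0^{j'}$. By the martingale property,
$$E\xi_h^{jl}\xi_{h'}^{j'l'}=\Bigl(1-\frac{\max(h,h')}n\Bigr)\Bigl(1_{\{(j,l,h)=(j',l',h')\}}+r_{hh'}\Bigr),\qquad r_{hh'}=E\,WD_{-h}^lD_{-h'}^{l'}.$$
Weak mixing gives $\sum_{h<n}r_{hh}^2=o(n)$.

If $h'>h$, then $D_{-h}^lD_{-h'}^{l'}$ lies in the range of $\mathcal P_{-h}$. Hence $r_{hh'}=E[(\mathcal P_{-h}W)D_{-h}^lD_{-h'}^{l'}]$. Bessel's inequality for the orthonormal sequence $(D^{l'}_{-h'})_{h'}$ and the boundedness of $D^l$ yield
$$\sum_h\sum_{h'>h}r_{hh'}^2\le c\sum_hE(\mathcal P_{-h}W)^2\le cEW^2.$$
The terms with $h'<h$ are treated symmetrically. □

**Lemma 6.4.** *Fix $j$ and $\eta\in(0,1)$. On an enlarged probability space there are standard normal vectors $G,G'$ in $\mathbb R^{n-1}$, with $G'$ independent of the original variables, such that*
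$$E|G-G'-\eta\xi^{jj}|^2\le\kappa^2\eta^4n+o(n).$$
*The constant $\kappa$ depends only on the bound for $D^j$.*

**Proof.** Put $\chi=\xi^{jj}1_{\Omega_n^j}$. By (6.4) and the theorem of M. Riesz, $\|\hat\chi\|_4\le c\sqrt n$. Take $G'$ independent of the original variables. The density of $G'+\eta\chi$ with respect to $\gamma$ is
$$w(x)=E\exp\bigl(\eta\langle\chi,x\rangle-\eta^2|\chi|^2/2\bigr).$$
Let $\chi'$ be an independent copy of $\chi$. A Gaussian integration, followed by Lemma 6.2 with $u=\eta^2\chi'$, gives
$$\int w^2\,d\gamma=E\exp\bigl(\eta^2\langle\chi,\chi'\rangle\bigr)\le1+e^{c\eta^4n}.$$
By Jensen's inequality,
$$\int w\ln w\,d\gamma\le\ln\int w^2\,d\gamma\le\ln2+c\eta^4n.$$

Draw $G$, given $G'+\eta\chi$, according to the coupling of Lemma 4.2(B). It remains to replace $\chi$ by $\xi^{jj}$. Since $|\xi^{jj}|\le cn$, Lemma 6.2 shows that $E|\chi-\xi^{jj}|^2\to0$. □

**Proof of (ii)$\Rightarrow$(iii).** Put
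$$\Gamma_n(\lambda)=2n^{-1/2}\sum_{h=1}^{n-1}(1-h/n)G_h\cos(h\lambda),$$
so that $E|\Gamma_n(\lambda)|\le2$. Condition (iii) says that $E\sup_f|\int f\varphi\Gamma_n\,dm|\to0$. Recall that $\varphi=\sum_j|p_j|^2$. The terms with $j>j_0$ contribute at most $2\int F\sum_{j>j_0}|p_j|^2\,dm$, which is small for large $j_0$. So it suffices to show, for each fixed $j$, that
$$\beta:=\limsup_nE\sup_{f\in\mathscr F}\Bigl|\int f|p_j|^2\Gamma_n\,dm\Bigr|=0.$$
Fix $\rho,\eta\in(0,1)$, $L$ and $k\ge j$. Until the last step, only $n$ varies.

*Step 1: normalising the covariance.* We have $\|J_{n,X}-J\|_{\mathscr F}\le J_{n,X}(F)+J(F)$, and the right side is uniformly integrable by Theorem 3.1. Thus (ii) holds in mean, and Lemma 6.1 gives
$$\limsup_nE\|\Xi\|_*\le2\tau_L+2L\varepsilon_k.$$

Let $\Theta=g(\Sigma)\Xi$, where $g(s)=\min(1,s^{-1/2})$ and $g(0)=1$. The covariance matrix of $\Theta$ is the contraction $\Sigma^\flat$. If $s_i$ are the eigenvalues of $\Sigma$, then
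$$E|\Xi-\Theta|^2=\sum(\sqrt{s_i}-1)_+^2\le\|\Sigma-\Sigma^\flat\|_{HS}^2.$$
Since $\Lambda$ is a contraction, (4.1) and Lemma 6.3 give
$$E|\Xi-\Theta|^2=o(n),\qquad\|\Sigma^\flat-\Lambda\|_{HS}^2=o(n).\tag{6.6}$$
By (6.3), $\|x\|_*\le2L\|\varphi_k\|_\infty|x|/\sqrt n$. Therefore
$$\limsup_nE\|\Theta\|_*\le2\tau_L+2L\varepsilon_k.\tag{6.7}$$

*Step 2: the linear part.* Take $G,G'$ from Lemma 6.4. Let $\Theta^{jj}$ be the $(j,j)$ block of $\Theta$, and put $e=G-G'-\eta\Theta^{jj}$. By (6.6), $E|e|^2\le\kappa^2\eta^4n+o(n)$. Since $G'$ is independent of $\Theta$,
$$B:=E\,\Theta G^\top=\eta\,E\,\Theta(\Theta^{jj})^\top+E\,\Theta e^\top.$$
The covariance of $\Theta$ is a contraction, so $|E\,\Theta e_h|^2\le Ee_h^2$ for each $h$. Hence $\|E\,\Theta e^\top\|_{HS}^2\le E|e|^2$.

Let $B_0$ be the contraction formed by the columns of $\Lambda$ with indices $(j,j,h)$, $1\le h<n$, and put $B_1=(B/\eta)^\flat$. By (4.1) and (6.6),
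$$\|B_1-B_0\|_{HS}\le\|B/\eta-B_0\|_{HS}\le(\kappa\eta+o(1))\sqrt n.\tag{6.8}$$

By (6.2) and (6.3), the constant $b$ in Lemma 4.4 is at most
$$\int_AF|v|\,dm\le2J(F)+2L\varepsilon_k.$$
That lemma and (6.7) now give
$$\limsup_nE\|B_1G\|_*\le\frac{2\tau_L+2L\varepsilon_k}{\rho\eta}+\frac{2\rho}\eta\bigl(J(F)+L\varepsilon_k\bigr).\tag{6.9}$$

*Step 3: replacing $B_1$ by $B_0$.* Let
$$\theta(\lambda)=|(B_1-B_0)^\top v(\lambda)|/\varphi_k(\lambda).$$
Both matrices are contractions, so $\theta\le4$ by (6.3). Applying the second part of (6.3) to each column of $B_1-B_0$ and using (6.8), we also get $\|\theta\|_2\le2\kappa\eta+o(1)$. Now
$$E\|(B_1-B_0)G\|_*\le\int_AF\varphi_k\theta\,dm\le4L\varepsilon_k+\int F\varphi\theta\,dm.$$
Split the last integral according to whether $F\varphi\le\eta^{-1/2}$. This gives
$$\limsup_nE\|(B_1-B_0)G\|_*\le4L\varepsilon_k+\omega(\eta),\tag{6.10}$$
where
$$\omega(\eta)=2\kappa\sqrt\eta+4\int_{\{F\varphi>\eta^{-1/2}\}}F\varphi\,dm.$$
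The function $\omega$ does not depend on $k$, $L$ or $\rho$, and $\omega(\eta)\to0$ as $\eta\to0$.

*Step 4: conclusion.* By definition, $\langle v,B_0G\rangle=|q_j|^2\Gamma_n$. Together with (6.2) and $|p_j|^2\le\varphi$, this yields
$$\beta\le2\tau_L+2L\varepsilon_k+\limsup_nE\|B_0G\|_*.$$
Insert (6.9) and (6.10), let $k\to\infty$, and then let $L\to\infty$. We obtain
$$\beta\le2\rho J(F)/\eta+\omega(\eta).$$
Letting $\rho\to0$ and then $\eta\to0$ gives $\beta=0$. □

**Proof of (iii)$\Rightarrow$(iv).** For an even integrable function $g$,
$$E\Bigl(\int g\Gamma_n\,dm\Bigr)^2=\frac2n\|K_n*g-a_0(g)\|_2^2.$$
By Lemma 4.2(C) and (iii), the functions $K_n*(f\varphi)-a_0(f\varphi)$, $f\in\mathscr F$, can be covered by $e^{o(n)}$ balls of radius $\varepsilon$ in $L^2$, and hence in $L^1$. The numbers $a_0(f\varphi)$ lie in a bounded interval, so (iv) follows. □

## 7. Proof of Theorem 3.4

Let $\sigma^2=EZ_0^2$, and let $T$ be the shift of the sequence $Z$. We first treat the innovations.

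**Proposition 7.1.** *If $\sigma^2<\infty$, then $Z^*=\sup_n\|d_{n,Z}\|_4$ is integrable.*

**Proof.** We have
$$n^2\|d_{n,Z}\|_4^4=\sum_{s+t=s'+t'}Z_sZ_tZ_{s'}Z_{t'},$$
where all indices lie in $\{1,\dots,n\}$. Put $S_n=\sum_{t=1}^nZ_t^2$. The terms with $\{s,t\}=\{s',t'\}$ contribute at most $2S_n^2$. Those with $s=t$ and $s'\ne t'$ contribute at most
$$\sum_sZ_s^2\sum_{s'+t'=2s}|Z_{s'}Z_{t'}|\le S_n^2.$$
The same bound holds for those with $s'=t'$ and $s\ne t$. In all remaining terms the four indices are distinct. Denote their sum by $W_n$, so that
$$\|d_{n,Z}\|_4^4\le4(S_n/n)^2+|W_n|/n^2.$$

The sequence $W_n$ is a martingale. It has at most $n^3$ terms, each of variance $\sigma^8$, and two terms are orthogonal unless their index sets coincide. Thus $EW_n^2\le24\sigma^8n^3$. Doob's inequality on dyadic blocks gives
$$E\sup_n(W_n/n^2)^2\le c\sum_{k\ge0}2^{-k}<\infty.$$
Finally, $P(\sup_nS_n/n>x)\le\sigma^2/x$ by the maximal ergodic theorem, so $\sup_n(S_n/n)^{1/2}$ is integrable. □

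**Proof of Theorem 3.4.** By Proposition 7.1, the sequence $I_{n,Z}$ is a.s. bounded in $L^2$. Its Fourier coefficients converge a.s. to those of the constant $\sigma^2$. Hence, almost surely, it converges to $\sigma^2$ weakly in $L^2$, and therefore uniformly on totally bounded sets. In particular,
$$\sup_{f\in\mathscr F}\Bigl|\int f|C|^2(I_{n,Z}-\sigma^2)\,dm\Bigr|\to0\quad\text{a.s.}\tag{7.1}$$

To pass to $X$ we use the standard decomposition, as in Section 5 of Mikosch and Norvaiša (1997):
$$d_{n,X}-Cd_{n,Z}=\sum_jc_je^{-ij\lambda}u_{nj},\qquad u_{nj}(\lambda)=n^{-1/2}\Bigl(\sum_{t=1-j}^{n-j}-\sum_{t=1}^n\Bigr)Z_te^{-it\lambda}.$$
For fixed $j$, we have $\|u_{nj}\|_\infty\to0$ a.s., because $Z_n/\sqrt n\to0$ a.s. Also,
$$\|u_{nj}\|_4\le Z^*\circ T^{-j}+Z^*,$$
and $\sum_j|c_j|(Z^*\circ T^{-j}+Z^*)$ has finite mean.

By dominated convergence, $\|d_{n,X}-Cd_{n,Z}\|_4\to0$ a.s. Since $C$ is bounded and $Z^*<\infty$, it follows that
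$$\bigl\|I_{n,X}-|C|^2I_{n,Z}\bigr\|_2\to0\quad\text{a.s.}$$
As $\mathscr F$ is bounded in $L^2$ and $\varphi=\sigma^2|C|^2$, this and (7.1) give (1.1). □

## References

Bardet, J.-M., Doukhan, P., León, J.R., 2008. Uniform limit theorems for the integrated periodogram of weakly dependent time series and their applications to Whittle's estimate. J. Time Ser. Anal. 29, 906–945.

Cuny, C., Merlevède, F., Peligrad, M., 2013. Law of the iterated logarithm for the periodogram. Stochastic Process. Appl. 123, 4065–4089.

Dahlhaus, R., 1988. Empirical spectral processes and their applications to time series analysis. Stochastic Process. Appl. 30, 69–83.

Dahlhaus, R., Polonik, W., 2009. Empirical spectral processes for locally stationary time series. Bernoulli 15, 1–39.

Giné, E., Zinn, J., 1984. Some limit theorems for empirical processes. Ann. Probab. 12, 929–989.

Hannan, E.J., 1973. The asymptotic theory of linear time-series models. J. Appl. Probab. 10, 130–145.

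Hytönen, T., Pérez, C., 2015. The $L(\log L)^\epsilon$ endpoint estimate for maximal singular integral operators. J. Math. Anal. Appl. 428, 605–626.

Król, S., 2026. A counterexample to the weighted endpoint estimate for the Rubio de Francia square function. arXiv:2612.02871.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer, Berlin.

Lerner, A.K., Ombrosi, S., Pérez, C., 2009. $A_1$ bounds for Calderón–Zygmund operators related to a problem of Muckenhoupt and Wheeden. Math. Res. Lett. 16, 149–156.

Mikosch, T., Norvaiša, R., 1997. Uniform convergence of the empirical spectral distribution function. Stochastic Process. Appl. 70, 85–114.

Peligrad, M., Wu, W.B., 2010. Central limit theorem for Fourier transforms of stationary processes. Ann. Probab. 38, 2009–2022.

Pisier, G., 1982. Holomorphic semi-groups and the geometry of Banach spaces. Ann. of Math. 115, 375–392.

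Rubio de Francia, J.L., 1985. A Littlewood–Paley inequality for arbitrary intervals. Rev. Mat. Iberoamericana 1 (2), 1–14.

Shakhmurov, V., Shahmurov, R., 2026. A counterexample to Rubio de Francia's weighted Littlewood–Paley conjecture. arXiv:2611.36754.

Talagrand, M., 1996. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6, 587–600.

Vapnik, V.N., Chervonenkis, A.Ya., 1981. Necessary and sufficient conditions for the uniform convergence of means to their expectations. Theory Probab. Appl. 26, 532–553.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press, Cambridge.
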